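# Leaky Surrogates in Adaptive Experiments: A Staircase of Efficiency Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogates computed from post-treatment material may themselves respond to treatment. We ask how much of their efficiency gain survives when only an unknown fraction $\alpha$ of them, possibly a small minority, is unaffected. We derive the exact local minimax risk for the average treatment effect over all estimators and all adaptive designs with a limiting allocation. For surrogates that measure a common signal, the surviving share approaches a step function $\iota_{\lfloor1/\alpha\rfloor}$, where $\iota_m$ is the least Fisher information of an $m$-component Gaussian mixture. One has $\iota_2\approx0.52$, and we prove $\iota_m\sim2\log m/m^2$. Under arbitrary dependence, the worst-case share has order $\alpha^2\log(e/\alpha)$. In the common-signal model without an unaffected majority, designs that react to chance imbalance beat every limiting allocation at first order, unless the two arms are symmetric. Testing, in contrast, gains no worst-case power in this regime under a limiting allocation.

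## 1 Introduction

Response-adaptive experiments steer the treatment probability toward the value that minimizes the variance of the final estimator. Fan, Wang and Wei (2025) add a pair of surrogates $(S(0),S(1))$ to such experiments. If their conditional correlations with the outcomes are $\rho_0,\rho_1$, and the residual outcome standard deviations are $\sigma_0,\sigma_1$, their SLOACI design lowers the normalized variance by

$$2\sigma_0\sigma_1\Big\{1-\sqrt{(1-\rho_0^2)(1-\rho_1^2)}\Big\}.\tag{1}$$

This requires that the assignment not affect the surrogates. Their first motivating example shows how that can fail.

**Example 1.** A language model predicts a student's quiz score under both treatments from a text written *after* the lesson. If the lesson changes the text, the predictions can absorb part of the treatment effect, and adjusting for them causes bias. The experimenter may use $K$ different prompts, which we call judges, hoping that some of them respond only to stable traits of the student. It is not known which ones do.

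How much of (1) can be guaranteed if at least $k$ of the $K$ judges are unaffected? Balance tests do not settle this, because they cannot reliably detect leaks of the size of a standard error. We concentrate on $k\le K/2$, where a majority vote is also unavailable.

*First*, we find the exact efficiency bound. For judges that measure a common signal, it approaches the SLOACI bound with each $\rho_z^2$ multiplied by a universal constant $\iota_{\lfloor K/k\rfloor}$. The same substitution gives the optimal allocation. *Second*, we determine the sharp asymptotics of these constants, and show that no dependence structure is worse by more than a constant factor. *Third*, we show that leakage gives adaptivity a use beyond learning the Neyman allocation.

### 1.1 Literature review

Treatment leakage through text is discussed by Daoud, Jerzak and Johansson (2022). Lin and Crespo (2024) adjust for post-treatment variables whose means are unaffected, selecting them by balance tests. We use their notion of an unaffected variable but require guarantees that hold uniformly over the leaks.

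Our reduction to a restricted normal mean follows Bickel (1981, 1983) and Armstrong, Kline and Sun (2023). Its link to Fisher information is the identity of Brown (1971), and two-point least favorable priors appear in Casella and Strawderman (1981). Barletta and Dytso (2026) bound the Fisher information of Gaussian mixtures through Rényi entropies and obtain $\iota_m\ge c\log m/m^2$. That order is theirs; Theorem 3 identifies the constant.

Majority conditions are standard for invalid instruments (Kang et al., 2016) and for estimating a null mean under mean shifts (Kotekal and Gao, 2024). The latter theory suggests the top step of our staircase, and we borrow its Fourier deconvolution idea, which goes back to Jin and Cai (2007). Combining a short list of candidates with trusted information is an idea of Charikar, Steinhardt and Valiant (2017). Here we compute the exact value of such a list.

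In regular models, no adaptive design improves on the optimal static allocation at first order (Armstrong, 2022; see also Li and Simchi-Levi, 2026). Theorem 5 shows that this fails under leakage.

Section 2 gives the model and the method, Section 3 the theory, and Section 4 the consequence for testing. Section 5 lists what remains open. All proofs are in the supplementary material.

## 2 Methodology

### 2.1 Data collection with leakage

Units are i.i.d., with covariates $X\in[0,1]^d$ and potential responses
$$V(z)=(Y(z),W_1(z),\dots,W_K(z)),\qquad z\in\{0,1\}.$$
Here $W_j(z)\in\mathbb R^2$ is the surrogate pair that judge $j$ would report under treatment $z$. At stage $t\le T$, the assignment $Z_t$ is drawn with a probability $p_t$ determined by the past, and $(X_t,V_t(Z_t))$ is observed. We identify a law $P$ with the two laws of $(X,V(z))$.

The target is $\tau=\mathbb E\{Y(1)-Y(0)\}$. The leak of judge $j$ is $\delta_j=\mathbb E\{W_j(1)-W_j(0)\}$, and the judge is *clean* if $\delta_j=0$. The model $\mathcal P_k$ consists of all laws with at least $k\ge1$ clean judges and with $\|V(z)\|$ bounded by a fixed constant. Put
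$$\alpha=k/K,\qquad m=\lfloor K/k\rfloor,\qquad \kappa=\alpha-1/(m+1)>0.$$

A procedure is a design together with an estimator. Its local worst-case risk is
$$R(P)=\sup_{Q_T\to P}\ \limsup_{T\to\infty}\ T\,\mathbb E_{Q_T}\{\hat\tau_T-\tau(Q_T)\}^2,$$
where the supremum is over sequences in $\mathcal P_k$ converging in total variation. A design is *stable* at $P$ if $T^{-1}\sum_tZ_t$ converges in probability under $P$ to a constant in $(0,1)$. SLOACI, under its assumptions, is stable.

*Notation.* $N$ is a standard normal variable with density $\varphi$. For a law $\Lambda$ on $\mathbb R$ and $f=\Lambda*\varphi$, let
$$I(\Lambda)=\int f'^2/f=\operatorname{var}\,\mathbb E(N\mid\vartheta+N),$$
where $\vartheta\sim\Lambda$ is independent of $N$. Define
$$\iota_m=\inf\{I(\Lambda):|\operatorname{supp}\Lambda|\le m\},\qquad J(\alpha)=\inf\{I(\Lambda):\Lambda\{0\}\ge\alpha\}.$$

### 2.2 The oracle problem

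Let $\mu_z(X)=\mathbb E\{V(z)\mid X\}$, $C_z=\mathbb E\operatorname{cov}\{V(z)\mid X\}$ and $C_X=\operatorname{cov}\{\mu_1(X)-\mu_0(X)\}$. Throughout, the base law $P$ satisfies $C_0,C_1\succeq\lambda_0\mathrm{Id}$ for a fixed $\lambda_0>0$. At allocation $p$, the oracle augmented inverse probability weighted (AIPW) estimator of $(\tau,\delta)$ has normalized covariance
$$\Gamma(p)=\frac{C_1}{p}+\frac{C_0}{1-p}+C_X=\begin{pmatrix}v&c^\top\\c&\Sigma\end{pmatrix}.$$
Thus $v=v(p)$ is the variance obtained by ignoring the surrogates.

Let $(\zeta_0,\zeta)\sim\mathcal N(0,\Gamma(p))$, and let $\Theta_k$ be the set of vectors in $(\mathbb R^2)^K$ with at least $k$ zero blocks. The oracle problem is to predict the error $\zeta_0$ from the imbalance $D=\theta+\zeta$, knowing only that $\theta\in\Theta_k$. A correction $g$ has worst-case risk
$$F_g(\Gamma)=\sup_{\theta\in\Theta_k}\mathbb E\{\zeta_0-g(\theta+\zeta)\}^2.$$
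Taking the infimum over priors for $\theta$ on $\Theta_k$, define
$$\mathcal G_k(p)=\inf\operatorname{var}\,\mathbb E(\zeta_0\mid D),\qquad \varsigma_k^2(P)=\inf_{0<p<1}\{v(p)-\mathcal G_k(p)\}.$$

### 2.3 A warm-up with two judges

Suppose two scalar judges have identical noise and one is clean, so that $D_j=\theta_j+N$ with $\theta_1\theta_2=0$. Their gap $2a=|D_1-D_2|$ is observed exactly. Estimating $N$ is then a normal mean problem with two known candidates. By symmetry, its minimax rule is
$$\frac{D_1\varphi(D_1)+D_2\varphi(D_2)}{\varphi(D_1)+\varphi(D_2)},$$
with risk $a^2e^{-a^2/2}\,\mathbb E\operatorname{sech}(aN)$. A small gap causes little error, and a large gap reveals the leaking judge. Hence
$$\iota_2=1-\max_{a>0}\,a^2e^{-a^2/2}\,\mathbb E\operatorname{sech}(aN).$$
Numerical quadrature gives $\iota_2\approx0.52$.

### 2.4 The general procedure

**Algorithm 1.** The inputs are a finite menu of pairs $(p,g)$, with $g$ bounded, and a small $s>0$.

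1. Alternate the assignments of the first $T_0=4\lceil\sqrt T\rceil$ units. Use half of them to fit histogram regressions $\hat\mu_z$, with mesh $h\to0$ and $T_0h^d\to\infty$. Use the other half to estimate $(C_0,C_1,C_X)$.
2. Select the menu item with the smallest estimated $F_g(\Gamma(p))$.
3. Treat the remaining $n=T-T_0$ units independently with probability $p$. Let $(\tilde\tau,\tilde\delta)$ be the average of
$$\hat\mu_1(X_t)-\hat\mu_0(X_t)+\Big(\frac{Z_t}{p}-\frac{1-Z_t}{1-p}\Big)\{V_t-\hat\mu_{Z_t}(X_t)\},$$
plus independent $\mathcal N(0,s\,\mathrm{Id}/n)$ noise.
4. Output $\hat\tau_T=\tilde\tau-n^{-1/2}g(\sqrt n\,\tilde\delta)$.

The added noise serves only to accommodate discontinuous corrections.

## 3 Theoretical investigation

### 3.1 The efficiency bound

**Theorem 1.**

(i) For every $\epsilon>0$, there are a menu and an $s>0$ such that Algorithm 1 satisfies $R(P)\le\varsigma_k^2(P)+\epsilon$ at every base law $P\in\mathcal P_k$, whatever its leaks.

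(ii) If $\delta(P)=0$, every procedure whose design is stable at $P$ with limit $p$ satisfies $R(P)\ge v(p)-\mathcal G_k(p)$.

Part (ii) also covers procedures that know $P$. With a one-item menu, Algorithm 1 is stable. So when $\delta(P)=0$, the number $\varsigma_k^2(P)$ is exactly the infimum of $R(P)$ over stable procedures.

### 3.2 Efficiency gain from leaky surrogates

We evaluate the bound when each judge reports a noisy, possibly shifted copy of the surrogate pair of Fan et al.

**Condition 1.** With $U=(U_0,U_1)$,
$$Y(z)=\mu_{Y,z}(X)+\gamma_zU_z+\varepsilon(z),\qquad W_j(z)=\mu_{S,j}(X)+z\delta_j+U+\xi_j.$$
For each $z$, the variables $U_0,U_1,\varepsilon(z),\xi_1,\dots,\xi_K$ are centered given $X$ and uncorrelated. Moreover, $\operatorname{cov}\xi_j=\nu_j^2\operatorname{cov}U$ with $0<\nu_j\le\nu$.

Let $\sigma_z^2$ be the variance of $\gamma_zU_z+\varepsilon(z)$, and let $\rho_z$ be its correlation with $U_z$. Assume $\rho_0^2+\rho_1^2>0$. Observing $U$ itself would reduce $v(p)$ by
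$$G(p)=\frac{p}{1-p}\rho_0^2\sigma_0^2+\frac{1-p}{p}\rho_1^2\sigma_1^2.$$
Put $\chi=\nu/\sqrt{\log(1+K)}$. This is small when the judges are precise or very numerous.

**Theorem 2 (the staircase).** Under Condition 1, there is an absolute constant $C$ such that, for all $K$, $k$ and $p$,
$$\iota_m-C\chi^{1/3}/\kappa\ \le\ \frac{\mathcal G_k(p)}{G(p)}\ \le\ \iota_m.$$
The correction that gives the left inequality retains a share of at least $1-C\chi^{1/3}/\kappa$ at $\theta=0$.

The last statement means that, at a given allocation and for small $\chi$, the protection is almost free when nothing leaks.

Minimizing $v(p)-\iota_mG(p)$ gives the allocation
$$p_m=\frac{\sigma_1\sqrt{1-\iota_m\rho_1^2}}{\sigma_0\sqrt{1-\iota_m\rho_0^2}+\sigma_1\sqrt{1-\iota_m\rho_1^2}}$$
and the value
$$B_m=\sigma_0^2+\sigma_1^2+2\sigma_0\sigma_1\sqrt{(1-\iota_m\rho_0^2)(1-\iota_m\rho_1^2)}+v_X,$$
where $v_X=\operatorname{var}\{\mu_{Y,1}(X)-\mu_{Y,0}(X)\}$. Therefore
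$$B_m\le\varsigma_k^2(P)\le B_m+C\chi^{1/3}G(p_m)/\kappa.$$
As $\chi\to0$ with $\alpha$ fixed, the gain (1) becomes
$$\boxed{\,2\sigma_0\sigma_1\Big\{1-\sqrt{(1-\iota_m\rho_0^2)(1-\iota_m\rho_1^2)}\Big\},\qquad m=\lfloor1/\alpha\rfloor.\,}$$
In this limit, a guarantee that 34% of the judges are clean is worth exactly as much as a guarantee of 50%.

**Theorem 3 (the heights of the steps).**

(i) $1=\iota_1>\iota_2>\cdots>0$, and each infimum is attained.

(ii) $\iota_m=(2+o(1))\log m/m^2$ as $m\to\infty$.

(iii) $J(\alpha)\ge2\alpha^2/\pi$ for all $\alpha$, and $J(\alpha)\ge(\pi^{-2}-o(1))\,\alpha^2\log(1/\alpha)$ as $\alpha\to0$.

A positive gain does not require Condition 1. Let $G_j(p)=c_j^\top\Sigma_{jj}^{-1}c_j$ be the gain from judge $j$ alone, were it known to be clean.

**Theorem 4 (arbitrary dependence).** For every base law and every $p$,
$$\mathcal G_k(p)\ge J(\alpha)\min_jG_j(p).$$
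The infimum of $\mathcal G_k/\min_jG_j$ over nondegenerate laws is of order $\alpha^2\log(e/\alpha)$, with absolute constants.

In particular, if every judge is predictive, then one unidentified clean judge strictly improves the worst-case risk, however the others leak.

### 3.3 The role of adaptivity

Call the arms *symmetric* if $\sigma_0=\sigma_1$ and $\rho_0^2=\rho_1^2$.

**Theorem 5.** Assume Condition 1, $\delta(P)=0$ and $m\ge2$.

(i) If the arms are symmetric, every procedure, stable or not, has $R(P)\ge B_m$.

(ii) Otherwise, there are $\gamma,\chi_0>0$, depending only on $m,\kappa,\sigma_z,\rho_z$ and $v_X$, with the following property. Whenever $\chi\le\chi_0$, a procedure with finitely many batches, tuned to the covariances of $P$, has $R(P)\le B_m-\gamma$.

Every stable procedure has $R(P)\ge B_m$, even if it knows $P$. Part (ii) is thus a first-order gain over every limiting allocation, the oracle one included.

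The reason is that the optimal correction is nonlinear. Its slope at the current imbalance determines how strongly the remaining units will be adjusted for their surrogates. The last units should follow the Neyman allocation for the corresponding residuals, and that allocation stays random in the limit.

## 4 Sequential testing

The gain in mean squared error does not carry over to worst-case power. The following result covers all tests, including sequential tests that stop by stage $T$.

**Proposition 1.** Let $K\ge2k$ and $\delta(P)=0$, and let the design be stable with limit $p$. Suppose a test has asymptotic level $a$ along every $Q_T\to P$ in $\mathcal P_k$ with $\tau(Q_T)=\tau(P)$. Then for each $x>0$ there is a sequence $Q_T\to P$ in $\mathcal P_k$, with $\tau(Q_T)=\tau(P)+x/\sqrt T$, along which the limiting power is at most
$$\Phi\big\{x/\sqrt{v(p)}-\Phi^{-1}(1-a)\big\}.$$

This is the power of the one-sided test that ignores the surrogates.

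## 5 Discussion

Three questions remain open. *First*, for asymmetric arms, we show that the minimax risk over all designs lies below $B_m$, but we do not determine it. *Second*, Theorem 4 identifies the worst case over dependence structures only up to a constant. *Third*, our limits take $T\to\infty$ with $K$ fixed, and $\chi$ decreases slowly in $K$. We have not studied finite-sample performance.

---

# Supplementary Material

## S.1 Two lemmas

**Lemma S.1.** Let $(\zeta_0,\zeta)$ be centered Gaussian with $\operatorname{cov}\zeta$ nonsingular, and let $\Theta$ be closed and nonempty. Let $M$ be the supremum of $\mathbb E\operatorname{var}(\zeta_0\mid\theta+\zeta)$ over priors on $\Theta$. Then
$$\min_g\sup_{\theta\in\Theta}\mathbb E\{\zeta_0-g(\theta+\zeta)\}^2=M,$$
and bounded $g$ come arbitrarily close.

*Proof.* A Bayes risk never exceeds a worst-case risk. Conversely, fix $\theta^\circ\in\Theta$ and work in $L^2$ of the law of $\theta^\circ+\zeta$. For $\theta\in\Theta$ and $\epsilon>0$, the set of $g$ with risk at most $M+\epsilon$ at $\theta$ is convex, and it is closed by Fatou's lemma. For $\theta=\theta^\circ$ it is bounded, hence weakly compact. The minimax theorem for finite parameter sets gives the finite intersection property, so all these sets share an element. Its truncation $g^{[b]}$ to $[-b,b]$ satisfies
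$$|\zeta_0-g^{[b]}|\le|\zeta_0-g|+(|\zeta_0|-b)_+,\tag{S.1}$$
which proves the last claim. ∎

A *batch rule* has fixed fractions $\epsilon_1,\dots,\epsilon_L$ summing to one. Batch $l$ yields $D^{(l)}=\theta+\zeta^{(l)}$, where $(\zeta_0^{(l)},\zeta^{(l)})$ is $\mathcal N(0,\Gamma(q_l)/\epsilon_l)$ given the past. The allocation $q_l$ is a function of the earlier imbalances, with values in a fixed compact subset of $(0,1)$. The error is $\sum_l\epsilon_l\zeta_0^{(l)}-g(D^{(1)},\dots,D^{(L)})$, with $g$ bounded. To implement the rule, run step 1 of Algorithm 1 once and step 3 in each batch.

**Lemma S.2.** Let a batch rule have worst-case risk $F$ over $\Theta_k$ under the covariances of $P$. Along any $Q_T\to P$ in $\mathcal P_k$, the normalized risk of its implementation, given the pilot, is bounded and is at most $F+\omega(s)+o_p(1)$. Here $\omega(s)\to0$ as $s\to0$, uniformly over base laws.

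*Proof.* Put $u=\mu_z^{Q_T}-\mu_z^P$, using bounded versions. Then
$$\mathbb E_{Q_T}\|u\|^2=(\mathbb E_{Q_T}-\mathbb E_P)\big[u^\top\{V(z)-\mu_z^P\}\big]\to0.$$
The mean squared error of the histogram is $O(1/(T_0h^d))$ plus the squared distance from $\mu_z^{Q_T}$ to the piecewise constant functions. That distance vanishes by the display and the density of continuous functions in $L^2(P)$. So the regression and covariance estimates are consistent.

Given the past, the scores in batch $l$ are i.i.d. and bounded, with mean $(\tau,\delta)(Q_T)$ and covariance $\Gamma(q_l)+o_p(1)$. The central limit theorem holds uniformly in $q_l$. By Scheffé's lemma, the added Gaussian noise upgrades it to convergence in total variation. Removing that noise from the limit costs a total variation distance that vanishes as $s\to0$, uniformly because the covariances are bounded below.

These distances add over batches and do not depend on the shift $\theta=\sqrt n\,\delta(Q_T)\in\Theta_k$. The errors have bounded fourth moments, so the risks are close as well. ∎

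## S.2 Proofs of Theorem 1 and Proposition 1

**Upper bound.** By Lemma S.1, $M(\Gamma):=\inf_gF_g(\Gamma)=v-\mathcal G_k$. The function $M$ is monotone in the Loewner order, by adding independent noise and applying Jensen's inequality. It is homogeneous of degree one, because $\Theta_k$ is a cone.

Let $\mathcal C$ be the compact set of covariance triples that obey the norm bound and $C_0,C_1\succeq\lambda_0\mathrm{Id}$. Nearby triples in $\mathcal C$ give matrices $\Gamma(p)$ within a factor $1+o(1)$ of each other, uniformly in $p$. Hence $\varsigma_k^2$ is continuous on $\mathcal C$.

For bounded $g$, $F_g$ is also continuous, since the Gaussian density is continuous in $\Gamma$ in quadratically weighted $L^1$. By compactness, a finite menu comes within $\epsilon/2$ of $\varsigma_k^2$ everywhere on $\mathcal C$. Project the pilot estimate onto $\mathcal C$, and apply Lemma S.2 with one batch and $\omega(s)\le\epsilon/2$.

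**Lower bound.** Assume $R(P)<\infty$. Define
$$s_X=\mu_1(X)-\mu_0(X)-(\tau,\delta),\qquad s_V=\Big(\frac Zp-\frac{1-Z}{1-p}\Big)\{V-\mu_Z(X)\}.$$
For small $u$, let $Q_u$ tilt the law of $X$ by $1+u^\top s_X$ and each conditional law of $V(z)$ by $1+u^\top s_V$. The map $u\mapsto(\tau,\delta)(Q_u)$ is polynomial, with derivative $\Gamma=\Gamma(p)$ at zero. By the inverse function theorem, for each $\eta=(\eta_0,\theta)\in\mathbb R\times\Theta_k$ there are $h_T\to h=\Gamma^{-1}\eta$ such that
$$(\tau,\delta)(Q_{h_T/\sqrt T})=(\tau(P),0)+\eta/\sqrt T$$
exactly, for large $T$. These laws belong to $\mathcal P_k$.

Let $\Delta_T=T^{-1/2}\sum_t(s_{X,t}+s_{V,t})$. Under $P$, this is a normalized sum of bounded martingale differences, with predictable covariance
$$C_X+\frac1T\sum_t\Big\{\frac{p_tC_1}{p^2}+\frac{(1-p_t)C_0}{(1-p)^2}\Big\}.\tag{S.2}$$
By stability, (S.2) tends to $\Gamma$, so $\Delta_T\to_d\mathcal N(0,\Gamma)$ by the martingale central limit theorem. The design cancels from the likelihood ratio, whose logarithm is $h^\top\Delta_T-h^\top\Gamma h/2+o_p(1)$.

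Take a subsequence along which $(\sqrt T\{\hat\tau_T-\tau(P)\},\Delta_T)$ converges in law under $P$ to some $(A,\Delta)$. By Le Cam's third lemma, the limit under $\eta$ is the tilt of this law by $\exp(h^\top\Delta-h^\top\Gamma h/2)$. Thus $A$ is a randomized estimator based on $\Delta=(\eta_0+\zeta_0,D)$. By the portmanteau theorem, $\mathbb E_\eta(A-\eta_0)^2\le R(P)$ for all $\eta$.

Now draw $\theta$ from any prior on $\Theta_k$. Set $\eta_0=\beta^\top\theta+rN'$, where $\beta=\Sigma^{-1}c$ and $N'$ is an independent standard normal. Then
$$\Delta_0-\beta^\top D=rN'+(\zeta_0-\beta^\top\zeta),$$
and both summands are independent of $(\theta,D)$. As $r\to\infty$, the Bayes risk therefore tends to
$$\mathbb E\operatorname{var}(\beta^\top\zeta\mid D)+\operatorname{var}(\zeta_0-\beta^\top\zeta)=v-\operatorname{var}\,\mathbb E(\zeta_0\mid D).$$
Maximize over the prior. ∎

**Proof of Proposition 1.** Split the judges into two groups, each of size at least $k$. This lets us write $xc/v=\theta^1-\theta^0$ with $\theta^0,\theta^1\in\Theta_k$. The parameters $(0,\theta^0)$ and $(x,\theta^1)$ differ by $x/v$ times the first column of $\Gamma$, so their Mahalanobis distance is $x/\sqrt v$. Apply the subsequence argument above to the test, and then the Neyman–Pearson lemma. ∎

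## S.3 Proof of Theorem 2

Fix $p$ and write $G=G(p)$. Under Condition 1 we can represent $\zeta_j=\bar U+\bar\xi_j$, where
$$\operatorname{cov}\bar U=\frac{\operatorname{cov}U}{p(1-p)},\qquad\operatorname{cov}\bar\xi_j=\nu_j^2\operatorname{cov}\bar U.$$
The $\bar\xi_j$ are independent of each other and of $(\zeta_0,\bar U)$. Put
$$\ell=G^{-1/2}\big(p\gamma_0,(1-p)\gamma_1\big)^\top,\qquad N=\ell^\top\bar U,\qquad\mathbf r=\operatorname{cov}(\bar U,N).$$
Computing covariances shows that $N$ is standard normal and that $\zeta_0-\sqrt GN$ is independent of $(\bar U,\bar\xi)$.

**The right inequality.** Let $\Lambda=\sum_{i\le m}\lambda_i\delta_{a_i}$. Split the judges into $m$ groups of size at least $k$, and let $i(j)$ be the group of judge $j$. Draw $\vartheta\sim\Lambda$ and set
$$\theta_j=(\vartheta-a_{i(j)})\,\mathbf r.\tag{S.3}$$
At least one group is clean. The vector $D$ is a function of $\vartheta+N$ and $(\bar U-\mathbf rN,\bar\xi)$, and the latter is independent of $(\vartheta,N,\zeta_0)$. Hence $\operatorname{var}\,\mathbb E(\zeta_0\mid D)\le G\,I(\Lambda)$.

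**The left inequality.** We may assume $\chi\le1$. Project each block on $\ell$ and reuse the notation, so that
$$D_j=\theta_j+N+\nu_j\xi_j$$
with independent standard normal $\xi_j$. By Lemma S.1, it suffices to estimate $N$ with worst-case risk at most $1-\iota_m+C\chi^{1/3}/\kappa$.

*Step 1: deconvolution.* Let $\Omega=\chi^{-1/2}$ and $\mathsf t(u)=\Omega^{-1}(1-|u|/\Omega)_+$. The Fejér function
$$w(x)=\int\mathsf t(u)\cos(ux)\,du=\Big\{\frac{\sin(\Omega x/2)}{\Omega x/2}\Big\}^2$$
satisfies $w(0)=1$ and $0\le w(x)\le1\wedge4/(\Omega x)^2$. Define
$$H(x)=\frac1K\sum_j\int\mathsf t(u)e^{\nu_j^2u^2/2}\cos\{u(D_j-x)\}\,du,\qquad\bar H(x)=\frac1K\sum_jw(\theta_j+N-x).$$
Then
$$\|H-\bar H\|_\infty\le\int\mathsf t(u)\Big|\frac1K\sum_je^{\mathrm iu\theta_j}\big(e^{\nu_j^2u^2/2+\mathrm iu\nu_j\xi_j}-1\big)\Big|\,du.$$
The summands are independent and centered. So the second moment of their average is at most
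$$\frac{e^{\nu^2\Omega^2}-1}{K}=\frac{(1+K)^\chi-1}{K}\le\chi.$$
The event $\mathcal E=\{\|H-\bar H\|_\infty\le\kappa/4\}$ thus has probability at least $1-4\sqrt\chi/\kappa$. It depends only on $\xi$.

*Step 2: a list of at most $m$ points.* The set $E=\{H\ge\alpha-\kappa/4\}$ is compact by the Riemann–Lebesgue lemma. Put $\varrho=6\sqrt{\chi/\kappa}$. Select $x_1=\min E$ and $x_{i+1}=\min(E\cap[x_i+\varrho,\infty))$ for as long as possible.

On $\mathcal E$ we have $N\in E$, because $\bar H(N)\ge\alpha$. So some $x_i$ lies within $\varrho$ of $N$. Suppose that $m+1$ points were selected. Any real number is at distance less than $\varrho/2$ from at most one of them, whence
$$1+\frac{(m+1)\kappa}2=(m+1)\Big(\alpha-\frac\kappa2\Big)\le\sum_{i\le m+1}\bar H(x_i)\le1+\frac{16m}{(\Omega\varrho)^2}=1+\frac{4m\kappa}9.$$
This is impossible.

If $\theta=0$, then on $\mathcal E$ every $x\in E$ has $w(N-x)\ge\alpha-\kappa/2\ge\kappa$. Thus $|x-N|\le\varrho/3$, and the list is a single point.

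*Step 3: using the list.* The list is translation equivariant, so each $x_i-N$ is a function of $\xi$ alone. Put $y=x_1$ and $\vartheta=x_1-N$. Let $A$ be the observed set $\{x_1-x_i\}$, rounded to $\varrho\mathbb Z$. Given $\xi$, on $\mathcal E$,
$$y=\vartheta+N,\qquad|A|\le m,\qquad\operatorname{dist}(\vartheta,A)\le2\varrho,\tag{S.4}$$
with $\vartheta$ and $A$ fixed and $N$ still standard normal.

For each of the countably many sets $A$, Lemma S.1 supplies an estimator $\psi_A(y)$ of $N$ with risk at most $1-\iota_{|A|}$ whenever $\vartheta\in A$. Truncate it at $b=\sqrt{2\log(e/\chi)}$, and output zero if the list is empty or too long. There are three sources of extra risk.

- By (S.1), truncation costs $O(e^{-b^2/4})$.
- For $|\psi|\le b$, the derivative of the risk in $\vartheta$ is $\mathbb E\{N\psi^2-2(N^2-1)\psi\}=O(b^2)$. So the distance in (S.4) costs $O(b^2\varrho)$.
- The event $\mathcal E^c$ costs $O(b^2\sqrt\chi/\kappa)$.

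Their sum is $O(\chi^{1/3}/\kappa)$. At $\theta=0$ the same bound holds with $\iota_1=1$ in place of $\iota_m$. ∎

## S.4 Proof of Theorem 3

### S.4.1 Attainment and strict decrease

Take a minimizing sequence for $\iota_m$. Pass to a subsequence along which the weights converge and all differences of atoms converge in $[-\infty,\infty]$. Group the atoms that stay at bounded distance from one another. Let $W_r$ be the limiting weight of group $r$, and let $\Lambda_r$ be its recentered, normalized limit. Integrating over disjoint windows around the groups gives
$$\iota_m\ge\sum_{r:W_r>0}W_rI(\Lambda_r).\tag{S.5}$$
So some $\Lambda_r$ attains $\iota_m$, and $\iota_m>0$. Clearly $\iota_1=1$.

Let $\Lambda$ be a minimizer and $a=\max\operatorname{supp}\Lambda+2$. The Bayes risk for estimating $\vartheta$ under $(1-\epsilon)\Lambda+\epsilon\delta_a$ is at least $(1-\epsilon)(1-\iota_m)+\epsilon r_\epsilon$, where $r_\epsilon$ is the risk of its Bayes rule at $a$. As $\epsilon\to0$, that rule converges pointwise to a rule bounded above by $a-2$. Fatou's lemma gives $\liminf r_\epsilon\ge4$. The Bayes risk thus exceeds $1-\iota_m$ for small $\epsilon$, so $\iota_{m+1}<\iota_m$.

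Combining strict decrease with (S.5) gives a fact needed later.

**(C)** After translation, every minimizing sequence for $\iota_m$ has a subsequence whose atoms and weights converge to those of a minimizer with exactly $m$ distinct atoms, all of positive weight.

### S.4.2 The upper bound in (ii)

Fix $\epsilon>0$, and put $\Omega^2=(2+\epsilon)\log m$, $h=2\pi/\Omega$ and $L=(m+1)h$. Let
$$u(a)=\sqrt{2/L}\,\sin(\pi a/L)\,1_{[0,L]}(a).$$
The weights $hu(ih)^2$ at the points $ih$, $1\le i\le m$, sum to one and define $\Lambda$. By Poisson summation,
$$\mathsf c(x):=h\sum_{i\in\mathbb Z}\varphi(x-ih)=\sum_{n\in\mathbb Z}e^{-n^2\Omega^2/2}e^{\mathrm in\Omega x}.$$
So $\mathsf c\to1$ uniformly, and $\|\mathsf c'\|_\infty=O(\Omega e^{-\Omega^2/2})=o(1/L)$.

Let $\mathbb E_x$ refer to the law of $a\in h\mathbb Z$ with weights proportional to $\varphi(x-a)$. By Riemann approximation, the moments of $a-x$ tend to those of $N$, uniformly in $x$. Since $f=\mathsf c\,\mathbb E_xu^2$,
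$$\frac{|f'|}{\sqrt f}\le\frac{|\mathsf c'|}{\mathsf c}\sqrt f+\sqrt{\mathsf c\,Q},\qquad Q(x)=\frac{\operatorname{cov}_x(a,u(a)^2)^2}{\mathbb E_xu^2}.$$
Taylor expansion gives $L^3Q(Lt)\to8\pi^2\cos^2(\pi t)$ for $0<t<1$.

To dominate $Q$, take an independent copy $a'$ of $a$. Cauchy–Schwarz, the bound $\operatorname{Lip}(u)^2=2\pi^2L^{-3}$ and Markov's inequality give
$$Q(x)\le\mathbb E_x\big[(a-a')^2\{u(a)-u(a')\}^2\big]\le\frac{C}{L^{3}}\,\mathbb P_x(a\in[0,L])^{1/2}\le\frac{C'}{L^3}\big\{1\wedge\operatorname{dist}(x,[0,L])^{-2}\big\}.$$
Dominated convergence yields $\int\mathsf c\,Q=(4\pi^2+o(1))/L^2$. Hence $I(\Lambda)\le(1+o(1))\Omega^2/m^2$. Let $\epsilon\to0$.

### S.4.3 A bound on atoms, and (iii)

Let $\Lambda$ be any law, and put $\eta^2=I(\Lambda)$. Then $\|f\|_\infty\le\frac12\int|f'|\le\eta/2$. It follows that
$$\|f'\|_2^2\le\eta^3,\qquad\Lambda[x,x+1]\le f(x)/\varphi(1)\le3\eta.$$

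For $\Omega\ge1$, let $\mathsf k=\Omega w/(2\pi)$ be the Fejér density. Put $q=\mathsf k*\Lambda$, $\bar q=\mathsf k*f$ and $\mathsf e=q-\bar q$. Since $\mathsf k\ge0$,
$$\Lambda\{a\}\le2\pi q(a)/\Omega\quad\text{for all }a.\tag{S.6}$$

The Fourier transform of $\mathsf e$ vanishes outside $[-\Omega,\Omega]$. Inside, its modulus is at most
$$(e^{u^2/2}-1)|\hat f(u)|\le e^{\Omega^2/2}|u\hat f(u)|.$$
Thus $\|\mathsf e\|_2^2\le e^{\Omega^2}\eta^3$ and $\|\mathsf e'\|_2\le\Omega\|\mathsf e\|_2$. Also,
$$\sum_n\sup_{[n,n+1]}\mathsf e^2\le\|\mathsf e\|_2^2+2\|\mathsf e\|_2\|\mathsf e'\|_2.$$
Together these give
$$\|\mathsf e\|_\infty^2\le3\Omega e^{\Omega^2}\eta^3,\qquad\int\mathsf e^2\,d\Lambda\le9\Omega e^{\Omega^2}\eta^4.\tag{S.7}$$

Suppose $\Lambda\{0\}\ge\alpha$. Then $\alpha\varphi(0)\le f(0)\le\eta/2$, which is the first claim of (iii).

For the second claim, we may assume $\eta\le\alpha\log(1/\alpha)$, since otherwise it is immediate. Take $\Omega^2=(1-\epsilon)\log(1/\eta)$. By (S.7), $\|\mathsf e\|_\infty=o(\eta)$, so (S.6) gives $\alpha\le(1+o(1))\pi\eta/\Omega$. Since $\log(1/\eta)\ge(1-o(1))\log(1/\alpha)$, the claim follows on letting $\epsilon\to0$.

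### S.4.4 The lower bound in (ii)

Let $\Lambda$ attain $\iota_m=\eta^2$. By S.4.2, $\log(1/\eta)\ge(1-o(1))\log m$. Take $\Omega^2=(2-\epsilon)\log(1/\eta)$, so that $\int|\mathsf e|\,d\Lambda=o(\eta)$ by (S.7).

Fix $t>0$, and put $\mathsf h=1/(\bar q+t\eta)$. By (S.6),
$$\frac{2\pi m}\Omega\ge\int\frac{d\Lambda}{q+t\eta}\ge\int\mathsf h\,d\Lambda-o(1/\eta).$$
Since $\|\bar q'\|_2^2\le\eta^3$,
$$\eta\,|\mathsf h(x+y)-\mathsf h(x)|\le t^{-1}\wedge t^{-2}\sqrt{\eta|y|}.$$
The laws $\mathsf k*\varphi$ form a tight family, and $\bar q=\Lambda*(\mathsf k*\varphi)$. Consequently
$$\int\mathsf h\,d\Lambda=S+o(1/\eta),\qquad S=\int\frac{\bar q}{\bar q+t\eta}.$$

It remains to bound $S$ from below. With $b=\sqrt t\,\eta$, pointwise comparison gives
$$|\{\bar q>b\}|\le(1+\sqrt t)S,\qquad\int(\bar q\wedge b)\le(\sqrt t+t)\eta S.$$
Convolution decreases Fisher information, so $\|(\sqrt{\bar q})'\|_2\le\eta/2$. Write
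$$\sqrt{\bar q}=(\sqrt{\bar q}-\sqrt b)_++\sqrt{\bar q\wedge b}.$$
Wirtinger's inequality states that a function vanishing at both ends of an interval of length $l$ has $L^2$ norm at most $l/\pi$ times that of its derivative. Apply it to the first summand on each component of $\{\bar q>b\}$. This yields
$$1=\|\sqrt{\bar q}\|_2\le(1+\sqrt t)\frac{\eta S}{2\pi}+\sqrt{(\sqrt t+t)\eta S}.$$
Thus $\eta S\ge2\pi-O(t^{1/4})$. Letting $m\to\infty$ and then $t\to0$ gives $\liminf m\eta/\Omega\ge1$. Finally, let $\epsilon\to0$. ∎

## S.5 Proof of Theorem 4

Under any prior on $\Theta_k$, some judge $j$ is clean with probability at least $\alpha$. We may assume $G_j>0$. Put
$$y=G_j^{-1/2}c_j^\top\Sigma_{jj}^{-1}D_j=\vartheta+N.$$
Then $\mathbb P(\vartheta=0)\ge\alpha$, and $\zeta_0-\sqrt{G_j}N$ is independent of $(\vartheta,N)$. Therefore
$$\operatorname{var}\,\mathbb E(\zeta_0\mid D)\ge\operatorname{var}\,\mathbb E(\zeta_0\mid y)\ge G_jJ(\alpha).$$

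Conversely, Condition 1 with all $\nu_j=1$ gives $G_j=G/2$, so the ratio is at most $2\iota_m$ by Theorem 2. Since $1/(2\alpha)\le m\le1/\alpha$, Theorem 3 completes the proof. ∎

## S.6 Proof of Theorem 5

**Symmetric arms.** Take $p=1/2$, and let
$$\mathcal H=\{(h_0,t_1\ell,\dots,t_K\ell):h_0,t_j\in\mathbb R\}.$$
Under Condition 1, $\Gamma$ maps $\mathcal H$ onto $\mathbb R\times(\mathbb R\mathbf r)^K$. For $h\in\mathcal H$,
$$h^\top(C_1-C_0)h=h_0^2(\sigma_1^2-\sigma_0^2)+\frac{h_0\sum_jt_j}{\sqrt G}(\rho_1^2\sigma_1^2-\rho_0^2\sigma_0^2)=0.$$
So (S.2) equals $\Gamma$ as a quadratic form on $\mathcal H$, for every design. The lower-bound argument of S.2 therefore applies to all $\eta\in\Gamma\mathcal H$ with $\theta\in\Theta_k$, without stability. The priors (S.3) are supported there, and they give $R(P)\ge v(1/2)-\iota_mG(1/2)=B_m$.

**Asymmetric arms.** Fix $p=p_m$, together with the corresponding $G$ and $\ell$. We first treat an ideal batch problem. In it, batch $l$ reveals $y^{(l)}=\vartheta+N^{(l)}$, and $\vartheta$ lies in a known set $A$ with $|A|\le m$ and $\max A=0$.

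Let $\Gamma_2(q)$ be the covariance of $(\zeta_0,\ell^\top\bar U)$ at allocation $q$. With $\mathbf u_t=(1,-t\sqrt G)^\top$,
$$Q_t(q):=\mathbf u_t^\top\Gamma_2(q)\mathbf u_t=\frac{s_1(t)}q+\frac{s_0(t)}{1-q}+v_X,$$
where
$$s_1(t)=\sigma_1^2-2t(1-p)\rho_1^2\sigma_1^2+t^2p(1-p)G,$$
$$s_0(t)=\sigma_0^2-2tp\rho_0^2\sigma_0^2+t^2p(1-p)G.$$
These are positive quadratics with the same leading coefficient. So the minimizer $q(t)=\sqrt{s_1}/(\sqrt{s_0}+\sqrt{s_1})$ stays in a compact subset of $(0,1)$.

The equation $q(t)=p$ reads $(1-p)^2s_1(t)=p^2s_0(t)$. Comparing coefficients shows that it holds identically only if the arms are symmetric. It therefore has at most two solutions.

*Step 1: improving the Bayes risk.* Let $\Lambda=\sum_i\lambda_i\delta_{a_i}$ attain $\iota_m$, with support $A$. By (C), all $m$ weights are positive. Put $\psi=-f'/f$, the Bayes rule for $N$. Since $\Lambda$ is least favorable for $A$, the minimax rule of Lemma S.1 must equal $\psi$. Hence the static design with correction $\sqrt G\psi$ has risk exactly $B_m$ at every $a_i$.

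All derivatives of $\psi$ are bounded. The function $\psi'(y)=1-\operatorname{var}(\vartheta\mid y)$ is analytic, and it is nonconstant because $m\ge2$.

Use allocation $p$ on a first batch of fraction $1-\epsilon$, and allocation $q(\psi'(y^{(1)}))$ on the rest. Apply the correction $\sqrt G\psi$ to the pooled observation $y=(1-\epsilon)y^{(1)}+\epsilon y^{(2)}$. At $\vartheta=a_i$, the loss as a function of the pooled noise is
$$\mathcal L_i(\zeta_0,N)=\{\zeta_0-\sqrt G\psi(a_i+N)\}^2.$$

The second batch contributes a conditionally centered Gaussian term with covariance $\epsilon\Gamma_2(q)$. Expand $\mathcal L_i$ to second order in that term, and subtract the same expansion for the static design. Third derivatives of $\mathcal L_i$ grow at most linearly, so the risk is $B_m+\epsilon d_i+o(\epsilon)$, where
$$d_i=\tfrac12\,\mathbb E_i\operatorname{tr}\big[\{\Gamma_2(q(\psi'(y)))-\Gamma_2(p)\}\nabla^2\mathcal L_i\big]$$
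and $\mathbb E_i$ refers to the static design. Now
$$\tfrac12\nabla^2\mathcal L_i=\mathbf u_{\psi'(y)}\mathbf u_{\psi'(y)}^\top-\sqrt G\,\{\zeta_0-\sqrt G\psi(y)\}\,\psi''(y)\operatorname{diag}(0,1).$$
Under the prior $\Lambda$, the factor $\zeta_0-\sqrt G\psi(y)$ has mean zero given $y$. Hence
$$\bar d:=\sum_i\lambda_id_i=\mathbb E\big[Q_t(q(t))-Q_t(p)\big]_{t=\psi'(y)}<0.$$
The inequality is strict because the law of $\psi'(y)$ has no atoms.

*Step 2: improving every risk.* Replace the correction by $\sqrt G(\psi+\epsilon\phi)$, with $\phi\in C_c^\infty$. Writing $\varphi_i=\varphi(\cdot-a_i)$, this adds
$$2G\int\phi\,f\,(\varphi_i/f)'$$
to $d_i$. A vector $(\lambda_i')$ annihilates all these increments exactly when $\sum_i\lambda_i'\varphi_i/f$ is constant. Gaussian translates are linearly independent, so this means that $\lambda'$ is proportional to $\lambda$.

The increments therefore fill $\lambda^\perp$, which contains $(\bar d-d_i)_i$. Choose $\phi$ to make every first-order term equal to $\bar d$. For small $\epsilon$, the risk is then strictly below $B_m$ at every point of $A$.

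*Step 3: uniformity in $A$.* The risk of a fixed rule is continuous in $\vartheta$, so the rule of Step 2 also works for all sets near $A$. By (C), the supports of minimizers, normalized by $\max A=0$, form a compact family. Cover it by finitely many such neighborhoods. Again by (C), every set outside these neighborhoods has static minimax risk at most $B_m$ minus a fixed positive amount.

Use the finitely many switching times as batch boundaries; we may assume that all of them exceed $1/2$. Truncate the corrections using (S.1). We obtain a $\gamma>0$ and, for every $A$, an ideal rule with worst-case risk at most $B_m-3\gamma$. All these rules use allocation $p$ in the first batch, and their corrections share a common bound.

*Step 4: returning to the judges.* Project all imbalances on $\ell$. Apply the list construction of S.3 to the first batch, whose judge-specific variances are at most $2\nu^2$. This gives $A$ and $y^{(1)}=\vartheta+N^{(1)}$ as in (S.4). For later batches, put
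$$y^{(l)}=y^{(1)}+\frac1K\sum_j\big(D_j^{(l)}-D_j^{(1)}\big)=\vartheta+N^{(l)}+O_p(\nu/\sqrt K).$$
Run the ideal rule for $A$, and use the static design with no correction if the list is empty or too long.

Note that $\nu/\sqrt K\le\chi$. Condition on the standardized judge-specific noises. Outside an event of vanishing probability, we face the ideal problem at a point of $A$, with the batch means shifted by $o(1)$ as $\chi\to0$. The matrices $\Gamma_2(q)$ are uniformly nondegenerate, so these shifts are negligible in total variation, uniformly in $\theta\in\Theta_k$.

The errors have bounded fourth moments. Hence the worst-case risk is at most $B_m-2\gamma$ once $\chi$ is small. Lemma S.2 with $\omega(s)\le\gamma$ gives $R(P)\le B_m-\gamma$. ∎
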